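# CLUSTERING OVERLAPPING GAUSSIAN MIXTURES IS STATISTICALLY AS EASY AS CLASSIFYING THEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in unsupervised learning is how much is lost when the class labels are hidden. We study it for mixtures of a fixed number of Gaussians with unknown, possibly unequal covariance matrices, in any dimension. We assume only that the weights are bounded below and that the pairwise total variation distances are bounded away from zero and one. We show that every supervised estimator of the discriminant functions can be turned into an unsupervised estimator with the same rate of convergence, provided that this rate decays at most polynomially. The comparison holds up to relabeling, dimension-free constants and an additive term of order $1/n$. In this sense labeled and unlabeled data have the same minimax rate under every structural assumption, even when the covariance matrices cannot be estimated. For example, discriminant functions with $s$ nonzero coefficients are learned with truncated squared error of order $s\log p/n$, with no initialization and no eigenvalue condition. The procedure takes exponential time.

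The main tool is an exact conditional likelihood, obtained by reflecting three observations through their centroid. It depends on the discriminant functions alone. We prove that near the truth it separates them as strongly as a label does, up to a dimension-free constant.

*Keywords and phrases:* Gaussian mixture model; discriminant analysis; conditional likelihood; EM algorithm; high-dimensional data; minimax rate.

## 1. Introduction

Cluster analysis and discriminant analysis seek the same object, a rule that assigns an observation to its class. They differ in whether the training sample carries labels. For a regular Gaussian mixture in fixed dimension, hiding the labels costs a constant factor in efficiency [9, 20]. In high dimensions the two subjects have been developed separately, one model at a time.

We consider the mixture

$$
\mathbb P(Y=j)=w_j,\qquad Z\mid Y=j\ \sim\ N_p(\mu_j,\Sigma_j),\qquad j=1,\dots,K. \tag{1.1}
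$$

Let $f_j$ be the density of the $j$th component and put $q_j^*=\log(w_jf_j)$. The Bayes rule selects the largest $q_j^*(z)$. It depends only on the *discriminant functions* $q_j^*-q_l^*$, which are polynomials of degree at most two. With a common covariance matrix $\Sigma$ they are affine, with slopes $\Sigma^{-1}(\mu_j-\mu_l)$. When labels are observed, sparse discriminant functions can be estimated directly, although the covariance matrices may be far too large to estimate [5, 7].

Cai, Ma and Zhang [6] showed that this can survive the loss of the labels. For two classes with a common covariance matrix and an $s$-sparse discriminant vector, their CHIME algorithm attains excess risk $s\log p/n$, which is also the rate with labels. Their theorem requires a well-conditioned covariance matrix, a Mahalanobis distance above a large constant, $s=o(\sqrt{n/\log p})$, and a starting point near the truth. They obtain the starting point from $n\gg s^{12}\log p$ observations.

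We show that the agreement between the two rates is a general law, which has nothing to do with sparsity. Suppose that the weights are bounded below and that the pairwise total variation distances between components are bounded away from zero and one. Take any supervised estimator of the discriminant functions, and let $r_m(\theta)$ be its risk at the parameter $\theta$ when it is given $m$ labeled observations. For any fixed $\nu\ge1$, we construct from it an estimator that uses $n$ unlabeled observations and has risk at most

$$
C\Big\{\max_{1\le m\le n}\Big(\frac mn\Big)^{\nu}r_m(\theta)+\frac1n\Big\}. \tag{1.2}
$$

The risk is the expected squared $L^2$ error, minimized over relabelings and truncated at one. The constant does not depend on the dimension, the estimator or the covariance matrices. Thus a supervised bound $r_m\le(A/m)^{\alpha}$, with $A\ge1$ and $0<\alpha\le1$, gives the unsupervised bound $C(A/n)^\alpha$. For two classes with a common covariance matrix, (1.2) also holds for the excess misclassification error of any procedure that outputs linear classifiers. These are statements about information, and our procedure runs in exponential time.

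There are two obstacles. First, when $p\gg n$ the likelihood cannot be used to compare two candidate sets of discriminant functions, because it involves a covariance matrix that cannot be estimated. We remove this nuisance parameter exactly, by asking which of two triples was observed: $(Z_1,Z_2,Z_3)$ or its reflection through its centroid. Second, the hidden labels have entropy of order $n$, so a plain search over labelings cannot give a fast rate. We use a stochastic EM iteration that pays only for the divergence between the true and the current posterior probabilities. Its contraction factor is set by a ratio of batch sizes, so the signal-to-noise ratio need not be large.

Earlier results on clustering with unknown covariance concern particular structures. Azizyan, Singh and Wasserman [3] treat a sparse discriminant vector, and Verzelen and Arias-Castro [21] treat detection and feature selection for a sparse mean difference. Davis, Díaz and Wang [12] cluster two symmetric, well-separated components when $n\gg p\log n$. A recent multi-class extension of CHIME [24] still needs an initial value and $s=o(\sqrt{n/\log p})$. For general mixtures, polynomial-time algorithms and dimension-free identifiability with a Hölder modulus are proved in [4, 18].

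The closest general reductions are for density estimation. They enumerate labelings or compressed descriptions of the sample and then select a density by testing [2], [13, Appendix A]. They require the whole density to be learnable, which fails in the setting of [6]. To our knowledge, no comparison such as (1.2) was known.

Several ingredients are borrowed. Conditioning on a sufficient statistic is classical [1], and so is the use of rotations that preserve the sample mean and covariance [16]. Logistic comparison of data with a transformed copy appears in [11, 17]. One step of our proof is a quantitative relative of Kac's characterization of the normal law [15]. Sampling labels within EM is due to Celeux and Diebolt [10], and we use the analysis of Gibbs posteriors in [25].

Section 2 introduces the conditional likelihood and the procedure. Section 3 states the general results, and Section 4 applies them to sparse models and linear classifiers. Section 5 discusses limitations. All proofs are in Section 6.

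## 2. Methodology

We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min(a,b)$ and $\sigma(t)=1/(1+e^{-t})$. The letter $\pi$ denotes a permutation of $[K]$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL, and $H^2(F,G)=1-\int\sqrt{FG}$. The space of real polynomials of degree at most two on $\mathbb R^p$ is $\mathcal P$.

### 2.1. The model and the loss

Let $\theta=(w_j,\mu_j,\Sigma_j)_{j\le K}$, with each $\Sigma_j$ positive definite. Write $P_j=N_p(\mu_j,\Sigma_j)$, and let $P=\sum_jw_jP_j$ have density $f$.

A *system* is a tuple $q=(q_1,\dots,q_K)\in\mathcal P^K$. It defines

$$
L_q=\log\sum_{j}e^{q_j},\qquad \gamma^q_j=e^{q_j-L_q},\qquad G_q(z)=\arg\max_jq_j(z).
$$

For the true system $q^*$, we have $L_{q^*}=\log f$. The functions $\gamma_j^*=\gamma_j^{q^*}$ are the posterior probabilities, and $G_{q^*}$ is the Bayes rule. For $g\in\mathcal P$, the system $q-g$ is obtained by subtracting $g$ from every coordinate. This changes neither $\gamma^q$ nor $G_q$.

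We measure the error in the discriminant functions by

$$
D(q)=\min_\pi\max_{j,l}\big\|(q_{\pi(j)}-q_{\pi(l)})-(q^*_j-q^*_l)\big\|_{L^2(P)},\qquad \ell(q,\theta)=D(q)^2\wedge1. \tag{2.1}
$$

This loss is invariant under affine changes of coordinates. The excess mis-clustering error of a rule $G$ is

$$
\mathcal E(G,\theta)=\min_\pi\mathbb P\{\pi(G(Z))\ne Y\}-\mathbb P\{G_{q^*}(Z)\ne Y\}.
$$

A *learner* is a sequence of measurable, possibly randomized maps $\mathcal A_m$ from $m$ labeled observations to $\mathcal P^K$. Its risk is

$$
r_m(\theta)=\mathbb E_\theta\,\ell\big(\mathcal A_m((Z_i,Y_i)_{i\le m}),\theta\big).
$$

Nothing else is assumed about it.

### 2.2. A likelihood without nuisance parameters

For a triple $x=(z_1,z_2,z_3)$ with centroid $\bar z$, let

$$
x^\dagger=(z_1^\dagger,z_2^\dagger,z_3^\dagger),\qquad z_i^\dagger=2\bar z-z_i .
$$

The map $x\mapsto x^\dagger$ is an orthogonal involution of $\mathbb R^{3p}$. It preserves $\sum_iz_i$ and $\sum_iz_iz_i^\top$. Hence the operator

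$$
(Tu)(x)=\sum_{i=1}^3\{u(z_i)-u(z_i^\dagger)\}
$$

annihilates $\mathcal P$. Put $\Lambda_q=TL_q$. Then $\Lambda_q(x^\dagger)=-\Lambda_q(x)$. Moreover, $\Lambda_q$ is unchanged if $q$ is relabeled or replaced by $q-g$. It therefore depends only on the discriminant functions of $q$.

Let $F(x)=f(z_1)f(z_2)f(z_3)$, and define

$$
F_q(x)=\{F(x)+F(x^\dagger)\}\,\sigma(\Lambda_q(x)).
$$

Since $\sigma(t)+\sigma(-t)=1$, each $F_q$ is a probability density. Since $\log\{F(x)/F(x^\dagger)\}=\Lambda_{q^*}(x)$, we have

$$
F_{q^*}=F,\qquad \frac{F_q}{F}=\frac{\sigma(\Lambda_q)}{\sigma(\Lambda_{q^*})}. \tag{2.2}
$$

Thus $\sigma(\Lambda_q(x))$ is an exact conditional likelihood for $x$ given the unordered pair $\{x,x^\dagger\}$. It can be evaluated in any dimension without estimating a mean or a covariance matrix.

### 2.3. A clustering procedure built on a supervised learner

The following procedure uses the learner as its M-step.

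> **Algorithm 1 (Reflected EM).**
>
> **Inputs:** $n$ unlabeled observations, a learner $(\mathcal A_m)$, a positive integer $J$ and a threshold $B$.
>
> Set $\hat q^{(0)}=0$. Let $t_0$ be the largest integer with $(1+4J)(2^{t_0}-1)\le n$.
>
> For $t=1,\dots,t_0$, put $m=2^{t-1}$ and $N=Jm$. From the unused observations take a training batch $Z_1,\dots,Z_m$, a screening batch of $N$ points, and $N$ triples $X_1,\dots,X_N$.
>
> **E-step.** With $\hat q=\hat q^{(t-1)}$, define a distribution on labelings $y\in[K]^m$ by
> $$\Pi(y)=\frac1{K!+1}\Big\{K^{-m}+\sum_\pi\prod_{i=1}^m\gamma^{\hat q}_{\pi(y_i)}(Z_i)\Big\}.$$
>
> **M-step.** For each $y$, compute $q=\mathcal A_m((Z_i,y_i)_{i\le m})$. Set $q^y=q$ if $\max_{j,l}|q_j-q_l|\le B$ at half or more of the screening points. Otherwise set $q^y=0$.
>
> **Selection.** Draw $y$ with probability proportional to
> $$\Pi(y)\prod_{k=1}^N\sigma\big(\Lambda_{q^y}(X_k)\big)^{1/2},$$
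> and set $\hat q^{(t)}=q^y$.
>
> **Output:** $\hat q_n=\hat q^{(t_0)}$ and the rule $G_{\hat q_n}$.

**Remark 1.** The starting value $\hat q^{(0)}=0$ carries no information. The output is either zero or an output of the learner, so it inherits properties such as linearity and sparsity.

## 3. Theoretical Analysis

Fix $K\ge2$ and $c_0>0$. The parameter space is

$$
\Theta_p(K,c_0)=\big\{\theta:\ w_j\ge c_0,\quad c_0\le\mathrm{TV}(P_j,P_l)\le1-c_0\ \text{ for all } j\ne l\big\}. \tag{3.1}
$$

With a common covariance matrix, the second condition says that the Mahalanobis distances lie between two positive constants. No sparsity or eigenvalue condition is imposed. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $c_0$, and on $\nu$ where it appears.

### 3.1. Upper bounds

Given $Z$, a label has expected divergence at most $CD(q)^2$ between the true posterior probabilities and those of a correctly relabeled $q$; see (6.3). Our first result says that a reflected triple supplies divergence of this full order.

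**Theorem 3.1.** *Let $\theta\in\Theta_p(K,c_0)$.*

(a) *Every system $q$ satisfies $\mathrm{KL}(F\,\|\,F_q)\le CD(q)^2$.*

(b) *For each $b\ge1$ there is $c_b>0$, depending only on $K,c_0,b$, such that $H^2(F,F_q)\ge c_bD(q)^2$ whenever $D(q)\le b$.*

This leads to a contraction that holds from every starting point.

**Lemma 3.1.** *There are $B$ and $C_1$, depending only on $K$ and $c_0$, with the following property. Let $\theta\in\Theta_p(K,c_0)$, $m\ge1$ and $N\ge16m\log K$. Run one round of Algorithm 1 with these batch sizes from any fixed system $\hat q$. Its output $\hat q^+$ satisfies*

$$
\mathbb E_\theta\,\ell(\hat q^+,\theta)\le C_1\Big\{r_m(\theta)+\frac mN\,\ell(\hat q,\theta)+\frac1N\Big\}.
$$

We can now state the main result.

**Theorem 3.2.** *Fix $\nu\ge1$. There are $J,B,C$, depending only on $K,c_0,\nu$, such that for all $p$ and $n$, every learner and every $\theta\in\Theta_p(K,c_0)$, the output of Algorithm 1 satisfies*

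$$
\mathbb E_\theta\,\ell(\hat q_n,\theta)\le C\Big\{\max_{1\le m\le n}\Big(\frac mn\Big)^\nu r_m(\theta)+\frac1n\Big\}.
$$

**Remark 2.** The bound holds at each $\theta$ separately. If the learner adapts to unknown sparsity, rank or smoothness, then the clustering procedure adapts as well. The learner may also exploit any structure in the means or covariance matrices.

### 3.2. Minimax equivalence

For an arbitrary subset $\Theta\subset\Theta_p(K,c_0)$, let $R_n^{\rm lab}(\Theta)$ and $R_n^{\rm unl}(\Theta)$ be the minimax risks under the loss (2.1), based on $n$ labeled and $n$ unlabeled observations respectively.

**Theorem 3.3.** *Let $\nu\ge1$. Suppose that $R_m^{\rm lab}(\Theta)\le r(m)$ for $m\le n$, where $m^\nu r(m)$ is nondecreasing. Then*

$$
R_n^{\rm lab}(\Theta)\le R_n^{\rm unl}(\Theta)\le C\{r(n)+1/n\}.
$$

*Without any condition on the rate, $R_n^{\rm unl}(\Theta)\le C\{R_m^{\rm lab}(\Theta)+1/m\}$ whenever $n\ge Cm\log(2m)$.*

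Thus, whenever the supervised minimax rate is polynomial and no faster than $1/n$, it is also the unsupervised minimax rate. One does not need to know what that rate is.

## 4. Sparse Models and Linear Classifiers

### 4.1. Structured discriminant functions

The next result takes the learner to be multinomial logistic regression over a union of linear spaces.

**Theorem 4.1.** *Let $V_1,\dots,V_M$ be known linear spaces of systems with $q_1=0$, each of dimension at most $d$, where $d\ge1$. There is an estimator $\hat q_n$ based on $n$ unlabeled observations such that*

$$
\mathbb E_\theta\,\ell(\hat q_n,\theta)\le C\,\frac{d+\log M}{n}
$$

*for all $\theta\in\Theta_p(K,c_0)$ with $q^*-q_1^*\in\bigcup_iV_i$. If the covariance matrices are equal and the spaces consist of affine systems, the same bound holds for $\mathbb E_\theta\,\mathcal E(G_{\hat q_n},\theta)$.*

Counting dimensions and supports gives the following bounds on $\Theta_p(K,c_0)$, for all $n$.

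| Covariances | Assumption on each $q_j^*-q_1^*$ | Order of the bound |
|---|---|---|
| Unequal | at most $s$ nonconstant monomials | $s\log(ep)/n$ |
| Unequal | depends on at most $s$ variables | $\{s^2+s\log(ep/s)\}/n$ |
| Unequal | none | $p^2/n$ |
| Equal | $s$-sparse slope | $s\log(ep/s)/n$ |
| Equal | none | $p/n$ |

**Remark 3.** Under its signal-to-noise condition, the parameter space of [6] lies in $\Theta_p(2,c_0)$ for a suitable $c_0$. The fourth row therefore recovers the excess risk bound of [6], whose order matches the lower bound proved there. It needs neither a starting point nor $s=o(\sqrt{n/\log p})$, and it allows any fixed positive separation. The price is exponential running time. The first row is an unsupervised, $K$-class counterpart of sparse quadratic discriminant analysis [7].

### 4.2. Two classes with a common covariance matrix

In this model the comparison can be made directly in terms of classification error, with no structural assumption.

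**Theorem 4.2.** *Let $K=2$ and $\nu\ge1$. Consider any supervised procedure that outputs a linear classifier $\hat G_m$ from $m$ labeled observations, and put $\varepsilon_m(\theta)=\mathbb E_\theta\,\mathcal E(\hat G_m,\theta)$. There is a linear rule $\tilde G_n$ based on $n$ unlabeled observations such that*

$$
\mathbb E_\theta\,\mathcal E(\tilde G_n,\theta)\le C\Big\{\max_{1\le m\le n}\Big(\frac mn\Big)^\nu\varepsilon_m(\theta)+\frac1n\Big\}
$$

*for every $\theta\in\Theta_p(2,c_0)$ with $\Sigma_1=\Sigma_2$.*

## 5. Discussion

The lower bound on TV in (3.1) cannot be dropped: if two components coincide, unlabeled data do not identify their weights. The upper bound on TV is needed by our proof. When components are far apart, reflected points fall where the data say little about the discriminant functions. We do not treat separations that grow with $n$. The procedure uses $K$ and $c_0$, and its constants come from a compactness argument and are not explicit.

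Algorithm 1 calls the learner $K^m$ times in a round. A polynomial-time reduction for all learners should not be expected, given the evidence that unlabeled data create computational barriers even with a common covariance matrix [12, 13]. We make no claim about efficient algorithms.

The conditional likelihood also gives exact inference, in the manner of [23]. Let $\hat q$ be independent of the triples $X_1,\dots,X_N$. By (2.2) and Markov's inequality, the set

$$
\Big\{q:\ \prod_k\sigma(\Lambda_q(X_k))\ge\alpha\prod_k\sigma(\Lambda_{\hat q}(X_k))\Big\}
$$

contains $q^*$ with probability at least $1-\alpha$. This holds for every mixture (1.1) and every $p$. In particular, rejecting when the set excludes $q=0$ is a level-$\alpha$ test of a single Gaussian with unknown covariance.

## 6. Proofs

We use two facts about a polynomial $h\ne0$ of degree at most two under a Gaussian measure $Q$, in any dimension. They are hypercontractivity [14, Theorem 5.10] and the Carbery–Wright inequality [8, Theorem 8]:

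$$
\|h\|_{L^r(Q)}\le(r-1)\|h\|_{L^2(Q)}\quad(r\ge2),\qquad Q\big(|h|\le\epsilon\|h\|_{L^2(Q)}\big)\le C\sqrt\epsilon. \tag{6.1}
$$

The constant here is absolute. The second inequality implies that

$$
Q(|h|\le t)\ge\eta\quad\Longrightarrow\quad\|h\|_{L^2(Q)}\le Ct/\eta^2. \tag{6.2}
$$

Also, let $\gamma$ and $\gamma'$ be probability vectors with $\gamma'_j\propto\gamma_je^{h_j}$. Hoeffding's lemma gives

$$
\mathrm{KL}(\gamma\,\|\,\gamma')=\log\sum_j\gamma_je^{h_j}-\sum_j\gamma_jh_j\le\tfrac18\max_{j,l}(h_j-h_l)^2. \tag{6.3}
$$

From now on $\theta\in\Theta_p(K,c_0)$. The symbols $\|\cdot\|$ and $\mathrm{sd}$ denote the $L^2$ norm and the standard deviation under $P_1$.

### 6.1. Quadratic polynomials under overlapping Gaussians

**Lemma 6.1.** *Let $h\in\mathcal P$.*

(i) *For $Q\in\{P_1,\dots,P_K,P\}$, we have $c\|h\|\le\|h\|_{L^2(Q)}\le C\|h\|$.*

(ii) *For $j\ne l$, we have $\|q_j^*-q_l^*\|\le C$ and $\mathrm{sd}(q_j^*-q_l^*)\ge c$.*

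(iii) *If $(Z_1,Z_2,Z_3)$ has density $F$, then $\mathbb E\,h(Z_i^\dagger)^2\le C\|h\|^2$.*

*Proof.* (i) By Markov's inequality, the set $\{|h|\le(2/c_0)^{1/2}\|h\|_{L^2(P_l)}\}$ has $P_l$-probability at least $1-c_0/2$. Since $\mathrm{TV}(P_j,P_l)\le1-c_0$, it has $P_j$-probability at least $c_0/2$. By (6.2), $\|h\|_{L^2(P_j)}\le C\|h\|_{L^2(P_l)}$ for all $j,l$. Averaging over $j$ gives the claim for $P$.

(ii) Let $g=\log(f_j/f_l)$, which differs from $q_j^*-q_l^*$ by a bounded constant. We have $\int f_j\wedge f_l\ge c_0$, and the set $\{|g|>t\}$ contributes at most $2e^{-t}$ to this integral. Hence $P_l(|g|\le t)\ge c_0/2$ for $t=\log(4/c_0)$. Now (6.2) and (i) give $\|g\|\le C$.

Let $\bar g$ be the mean of $g$ under $P_1$. Pinsker's inequality and (i) give

$$
4c_0^2\le\mathrm{KL}(P_j\|P_l)+\mathrm{KL}(P_l\|P_j)=\int(g-\bar g)\,d(P_j-P_l)\le C\,\mathrm{sd}(g).
$$

(iii) The function $h(z_i^\dagger)$ is a polynomial of degree at most two in each of $z_1,z_2,z_3$. Apply (i) to one variable at a time, to replace $P^{\otimes3}$ by $P_1^{\otimes3}$. Under $P_1^{\otimes3}$ we have $Z_i^\dagger\sim P_1$, because the coefficients $-\frac13,\frac23,\frac23$ sum to one and so do their squares. ∎

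### 6.2. Recovering a system from its log-sum

We show that $L_g$ determines the system $g$ in a Lipschitz manner, uniformly in the dimension. We prove this first on a circle, and then restrict to a random circle in $\mathbb R^p$.

Let $\mathcal T$ be the five-dimensional space of real trigonometric polynomials of degree at most two. Write $|\cdot|_\circ$ for the $L^2$ norm under the uniform distribution on the circle, and $\mathrm{osc}(a)=\max a-\min a$. For $a\in\mathcal T^K$, put $L_a=\log\sum_je^{a_j}$.

**Lemma 6.2.** *For each $b\ge1$ there is $C'=C'(K,b)$ with the following property. If $a,a'\in\mathcal T^K$ satisfy $|a_j|_\circ\le b$, $|a'_j|_\circ\le b$ and $\mathrm{osc}(a_j-a_l)\ge1/b$ for $j\ne l$, then*

$$
\min_\pi\max_j|a'_{\pi(j)}-a_j|_\circ\le C'|L_{a'}-L_a|_\circ.
$$

*Proof.* We first prove a linear independence property. Let $\alpha_1,\dots,\alpha_r\in\mathcal T$ have nonconstant pairwise differences, and let $v_1,\dots,v_r\in\mathcal T$. Then

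$$
\sum_iv_ie^{\alpha_i}=0\quad\Longrightarrow\quad v_1=\dots=v_r=0. \tag{6.4}
$$

Suppose not, and discard the terms with $v_i=0$. Write all the functions as Laurent polynomials in $\zeta=e^{\mathrm it}$. The identity extends analytically to $\mathbb C\setminus\{0\}$. Each difference $\alpha_i-\alpha_k$ is real and nonconstant on the circle, so its highest term has degree one or two. Choose a ray from the origin on which all these highest terms have nonzero real part. Along the ray, each $\mathrm{Re}(\alpha_i-\alpha_k)$ tends to $+\infty$ or $-\infty$ at least linearly in $|\zeta|$. Each $|v_i|$ is eventually bounded above and below by powers of $|\zeta|$. One term therefore dominates the sum, which is a contradiction.

Now suppose that the lemma fails. Then there are admissible pairs $(a^k,a'^k)$ such that $|L_{a'^k}-L_{a^k}|_\circ/\delta_k\to0$, where $\delta_k>0$ is the left side of the claimed inequality. Relabel $a'^k$ so that the identity permutation attains $\delta_k$. Pass to a subsequence along which the pairs converge to $(a,a')$. Since $\delta_k$ is bounded,

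$$
\sum_je^{a'_j}=\sum_je^{a_j}.
$$

Group these exponents into classes modulo constants. By (6.4), the terms in each class cancel. The $a_j$ lie in $K$ different classes, and each of these classes must contain some $a'_l$. Hence each contains exactly one, and that one equals $a_j$. So $a'$ is a permutation of $a$. It follows that $\delta_k\to0$ and $a'=a$.

Along a further subsequence, $(a'^k-a^k)/\delta_k\to v\in\mathcal T^K$ with $v\ne0$. By Taylor expansion,

$$
\frac{L_{a'^k}-L_{a^k}}{\delta_k}\longrightarrow\frac{\sum_jv_je^{a_j}}{\sum_je^{a_j}}\qquad\text{uniformly on the circle}.
$$

The limit must vanish, which contradicts (6.4). ∎

**Lemma 6.3.** *For each $b\ge1$ there is $C''=C''(K,b)$ with the following property. If $g,g'\in\mathcal P^K$ satisfy $\|g_j\|\le b$, $\|g'_j\|\le b$ and $\mathrm{sd}(g_j-g_l)\ge1/b$ for $j\ne l$, then*

$$
\min_\pi\max_j\|g'_{\pi(j)}-g_j\|\le C''\|L_{g'}-L_g\|.
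$$

*Proof.* By an affine change of coordinates, assume that $P_1=N(0,I)$. Let $Z,Z'$ be independent with this law. For a function $u$, put

$$
\tilde u(t)=u(Z\cos t+Z'\sin t).
$$

Then $\mathbb E|\tilde u|_\circ^2=\|u\|^2$, and $\tilde u\in\mathcal T$ whenever $u\in\mathcal P$. Put $\delta=\|L_{g'}-L_g\|$. For a sufficiently large $b'=b'(K,b)$, the following statements hold.

1. With probability at least $7/8$, all $|\tilde g_j|_\circ$ and $|\tilde g'_j|_\circ$ are at most $b'$. This is Markov's inequality.
2. With probability at least $7/8$, $\mathrm{osc}(\tilde g_j-\tilde g_l)\ge1/b'$ for all $j\ne l$. Indeed, for $u=g_j-g_l$ we have $\mathrm{osc}(\tilde u)\ge|u(Z)-u(Z')|$. The polynomial $u(Z)-u(Z')$ has $L^2$ norm at least $\sqrt2/b$, so (6.1) applies.
3. With probability at least $3/4$, $|L_{\tilde g'}-L_{\tilde g}|_\circ\le2\delta$. This is Markov's inequality again.

All three events occur with probability at least $1/2$, and then Lemma 6.2 applies. There are $K!$ permutations, and $|a(0)|\le\sqrt5\,|a|_\circ$ for $a\in\mathcal T$. Hence some nonrandom $\pi$ satisfies

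$$
\mathbb P\Big\{\max_j\big|g'_{\pi(j)}(Z)-g_j(Z)\big|\le2\sqrt5\,C'(K,b')\,\delta\Big\}\ge\frac1{2K!}.
$$

Each $g'_{\pi(j)}-g_j$ belongs to $\mathcal P$, so (6.2) completes the proof. ∎

### 6.3. Proof of Theorem 3.1

Write $D=D(q)$ and $\Lambda^*=\Lambda_{q^*}$. Relabel $q$ so that the identity attains the minimum in (2.1), and subtract a common polynomial so that $q_1=q_1^*$. Neither operation changes $F_q$ or $D$. Put $h_j=q_j-q_j^*$ and $u=L_q-L_{q^*}$. Then

$$
\|h_j\|\le CD,\qquad|u|\le\max_j|h_j|,\qquad\Lambda_q-\Lambda^*=Tu. \tag{6.5}
$$

*Part (a).* Pair $x$ with $x^\dagger$. This shows that $\mathrm{KL}(F\|F_q)$ is the expectation under $F$ of the divergence between the Bernoulli laws with parameters $\sigma(\Lambda^*)$ and $\sigma(\Lambda_q)$. By (6.3), it is at most $\frac18\int(Tu)^2F$. By (6.5) and Lemma 6.1(i) and (iii), this is at most $CD^2$.

*Part (b).* Constants in this part may also depend on $b$, and we may assume that $D>0$. Reflection commutes with affine maps, so we may take $P_1=N(0,I)$. Let $\mathbb E_1$ and $\mathbb P_1$ refer to a triple with law $P_1^{\otimes3}$. Under this law the reflected triple has the same distribution.

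Expand $u=\sum_{r\ge0}u_r$ in Hermite components of degree $r$. The cross-covariance of $Z_i$ and $Z_k^\dagger$ is $\rho_{ik}I$, where $\rho_{ii}=-1/3$ and $\rho_{ik}=2/3$ for $i\ne k$. Mehler's formula gives

$$
\mathbb E_1\,u_r(Z_i)u_{r'}(Z_k^\dagger)=\rho_{ik}^r\|u_r\|^2\,\mathbf 1\{r=r'\}.
$$

Therefore

$$
\mathbb E_1(Tu)^2=2\sum_{r\ge1}(3-\lambda_r)\|u_r\|^2,\qquad\lambda_r=3\left(-\tfrac13\right)^r+6\left(\tfrac23\right)^r.
$$

Here $\lambda_1=\lambda_2=3$ and $\lambda_r\le5/3$ for $r\ge3$. With $v=u_0+u_1+u_2\in\mathcal P$, we obtain

$$
\mathbb E_1(Tu)^2\ge\tfrac83\|u-v\|^2. \tag{6.6}
$$

Apply Lemma 6.3 to $g=q^*-q_1^*$ and $g'=q-q_1^*-v$. Its hypotheses hold by Lemma 6.1(ii), (6.5) and $\|v\|\le\|u\|\le Cb$. We have $L_{g'}-L_g=u-v$. The systems $g'$ and $g$ have the same discriminant functions as $q$ and $q^*$, respectively. Hence Lemmas 6.3 and 6.1(i) give $D\le C\|u-v\|$. By (6.6),

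$$
\mathbb E_1(Tu)^2\ge cD^2.
$$

On the other hand, (6.1) and (6.5) give $\mathbb E_1(Tu)^4\le CD^4$. By the Paley–Zygmund inequality, there is a constant $\eta>0$ with $\mathbb P_1(|Tu|\ge cD)\ge\eta$.

Next, $\Lambda^*=TL_g$ and $|L_g|\le\log K+\max_j|g_j|$, so $\mathbb E_1(\Lambda^*)^2\le C$. For a large enough constant $C_2$, the event

$$
\{|Tu|\ge cD,\ |\Lambda^*|\le C_2\}
$$

thus has $\mathbb P_1$-probability at least $\eta/2$. The function $\sqrt\sigma$ is increasing, with derivative bounded below on $[-C_2-1,C_2+1]$. On this event, therefore,

$$
\big|\sqrt{\sigma(\Lambda_q)}-\sqrt{\sigma(\Lambda^*)}\big|\ge c(D\wedge1)\ge cD/b.
$$

Finally, $F(x)+F(x^\dagger)\ge c_0^3f_1(z_1)f_1(z_2)f_1(z_3)$. Hence

$$
2H^2(F,F_q)\ge c_0^3\,\mathbb E_1\big(\sqrt{\sigma(\Lambda_q)}-\sqrt{\sigma(\Lambda^*)}\big)^2\ge cD^2.\qquad∎
$$

### 6.4. Proof of Lemma 3.1

If the learner is randomized, use one independent seed for all labelings, condition on it, and average at the end.

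*Step 1: screening.* For a system $q$, let $\tau(q)=P(\max_{j,l}|q_j-q_l|\le B)$. By Lemma 6.1 and Markov's inequality, we can fix $B$ so that $D(q)\le1$ implies $\tau(q)\ge3/4$.

Conversely, suppose that $\tau(q)\ge1/4$. Then the event defining $\tau(q)$ has probability at least $1/4$ under some component. By (6.2) and Lemma 6.1, $D(q)\le b$ for a constant $b\ge1$. This applies in particular to $q=0$.

Given the training batch, there are at most $K^m$ candidates. Let $\Omega_0$ be the event that all candidates with $\tau\ge3/4$ pass the screen and all candidates with $\tau<1/4$ fail it. Hoeffding's inequality gives

$$
\mathbb P(\Omega_0^c)\le K^me^{-N/8}\le e^{-N/16}\le16/N.
$$

On $\Omega_0$, every labeling $y$ satisfies

$$
D(q^y)\le b,\qquad D(q^y)^2\le b^2\,\ell\big(\mathcal A_m((Z_i,y_i)_{i\le m}),\theta\big). \tag{6.7}
$$

For the second inequality, note that a candidate with $D\le1$ is kept unchanged, while any other candidate has loss one.

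*Step 2: selection.* Condition on the training and screening batches. Put

$$
S(y)=\frac12\sum_{k=1}^N\log\frac{F(X_k)}{F_{q^y}(X_k)},\qquad H_y^2=H^2(F,F_{q^y}).
$$

By (2.2), the algorithm draws $y$ from $\hat\rho\propto\Pi e^{-S}$. This distribution minimizes $\rho(S)+\mathrm{KL}(\rho\|\Pi)$ over all distributions $\rho$ on labelings, where $\rho(S)=\sum_y\rho(y)S(y)$.

We have $\mathbb E\,e^{-S(y)}=(1-H_y^2)^N\le e^{-NH_y^2}$. The variational formula for KL and Jensen's inequality give

$$
\mathbb E\big\{\hat\rho(NH^2-S)-\mathrm{KL}(\hat\rho\|\Pi)\big\}\le\mathbb E\log\sum_y\Pi(y)e^{NH_y^2-S(y)}\le0.
$$

Consequently, for any $\rho$ that does not depend on the triples,

$$
\mathbb E\,\hat\rho(H^2)\le\frac12\sum_y\rho(y)\,\mathrm{KL}(F\|F_{q^y})+\frac{\mathrm{KL}(\rho\|\Pi)}N. \tag{6.8}
$$

*Step 3: comparison with the true labels.* Take

$$
\rho(y)=\prod_{i=1}^m\gamma^*_{y_i}(Z_i).
$$

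This is the conditional law of the hidden labels given the training batch. Averaging the loss of the learner over $y\sim\rho$ and then over the training batch therefore gives exactly $r_m(\theta)$. By Theorem 3.1(a) and (6.7), the first term on the right of (6.8), multiplied by $\mathbf 1_{\Omega_0}$, has expectation at most $Cr_m(\theta)$.

For the second term, let $\pi$ attain $D(\hat q)$. Bound $\Pi$ below by either its uniform term or the term indexed by $\pi$. This gives

$$
\mathrm{KL}(\rho\|\Pi)\le\log(K!+1)+\min\Big\{m\log K,\ \sum_{i=1}^m\mathrm{KL}\big(\gamma^*(Z_i)\,\big\|\,\gamma^{\hat q}_{\pi(\cdot)}(Z_i)\big)\Big\}.
$$

By (6.3), each summand has expectation at most $K^2D(\hat q)^2/8$. Thus

$$
\mathbb E\,\mathrm{KL}(\rho\|\Pi)\le C+Cm\,\ell(\hat q,\theta).
$$

On $\Omega_0$, Theorem 3.1(b) and (6.7) give $\ell(q^y,\theta)\le H_y^2/c_b$ for every $y$. Off $\Omega_0$, the loss is at most one. Combining these bounds with (6.8) proves the lemma. ∎

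### 6.5. Proofs of Theorems 3.2 and 3.3

Put $\kappa=2^{-\nu-1}$ and choose an integer $J\ge\max\{16\log K,\ C_1/\kappa\}$. Let $e_t=\mathbb E\,\ell(\hat q^{(t)},\theta)$ and $m_t=2^{t-1}$. Each round uses fresh observations, so Lemma 3.1 gives

$$
e_t\le C_1\{r_{m_t}(\theta)+1/m_t\}+\kappa e_{t-1},\qquad e_0\le1.
$$

Define $\bar r=\max_{m\le n}(m/n)^\nu r_m(\theta)+1/n$. Since $\nu\ge1$, we have $r_m(\theta)+1/m\le(n/m)^\nu\bar r$ for all $m\le n$. The choice of $t_0$ gives $n\le2(1+4J)2^{t_0}$, and so $n/m_t\le C2^{t_0-t}$. Therefore

$$
e_{t_0}\le\kappa^{t_0}+C\bar r\sum_{t=1}^{t_0}(2^\nu\kappa)^{t_0-t}\le\frac Cn+2C\bar r.
$$

This proves Theorem 3.2.

For Theorem 3.3, the first inequality holds because labels can be discarded. Choose each $\mathcal A_m$ to have maximal risk at most $R_m^{\rm lab}(\Theta)+1/m$. The upper bound then follows from Theorem 3.2. For the last assertion, run $\lceil\log_2(2m)\rceil$ rounds with the same $m$ and with $N=Jm$. The recursion above bounds the final risk by $C\{R_m^{\rm lab}(\Theta)+1/m\}$. ∎

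### 6.6. Proof of Theorem 4.1

We first relate the two losses.

**Lemma 6.4.** *If the covariance matrices are equal and $q$ is an affine system, then $\mathcal E(G_q,\theta)\le C\ell(q,\theta)$.*

*Proof.* Since $\mathcal E\le1$, we may assume that $D=D(q)$ is below a small constant. Relabel $q$ optimally. For $j\ne l$, put $U=q_j^*-q_l^*$ and $\xi=(q_j-q_l)-U$. Where the Bayes rule chooses $j$ and $G_q$ chooses $l$, we have $0\le U\le|\xi|$. There the conditional excess error is $\gamma_j^*(1-e^{-U})\le U$. It therefore suffices to bound $\mathbb E\,|U|\mathbf 1\{|U|\le|\xi|\}$ under each component.

Under a component, $(U,\xi)$ is jointly Gaussian. By Lemma 6.1, $U$ has bounded second moment and variance at least $c$, and $\mathbb E\xi^2\le CD^2$. Write $\xi=\alpha U+W$, with $W$ independent of $U$. Then $|\alpha|\le CD\le1/2$ and $\mathbb EW^2\le CD^2$. The event $|U|\le|\xi|$ implies $|U|\le2|W|$. Since $U$ has a bounded density, the expectation is at most $C\,\mathbb EW^2\le CD^2$. ∎

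By Theorem 3.2 with $\nu=1$, Remark 1 and Lemma 6.4, it remains to find a learner with values in $\bigcup_iV_i$ and with $r_m(\theta)\le C(d+\log M)/m$. We use the small-ball method [19].

Let $\mathcal A_m$ minimize the empirical logistic loss

$$
\mathcal L(q)=\frac1m\sum_{k=1}^m\{L_q(Z_k)-q_{Y_k}(Z_k)\}
$$

over $\bigcup_iV_i$, and let it return zero if there is no minimizer. Put $q^\circ=q^*-q_1^*$. Let $\mathcal S$ be the set of $h\in\bigcup_i(V_i+\mathbb Rq^\circ)$ with $\sum_j\|h_j\|^2=1$. Every such $h$ has $h_1=0$. For $t\ge0$,

$$
\mathcal L(q^\circ+th)-\mathcal L(q^\circ)=\frac tm\sum_k\xi_h(Z_k,Y_k)+\frac1m\sum_k\Psi_{th}(Z_k),
$$

where

$$
\xi_h(z,y)=\sum_j\gamma_j^*(z)h_j(z)-h_y(z),\qquad\Psi_h=\log\sum_j\gamma_j^*e^{h_j}-\sum_j\gamma_j^*h_j\ge0.
$$

Fix $x\ge1$, put $\eta^2=(d+\log M+x)/m$, and suppose that $\eta$ is below a small constant.

The variable $\xi_h(Z,Y)$ is centered and linear in $h$. By (6.1) and Lemma 6.1, its sub-exponential norm is bounded on $\mathcal S$. Apply Bernstein's inequality on a $1/2$-net of each of the $M$ unit spheres [22, Chapters 2 and 4]. With probability at least $1-e^{-x}$,

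$$
\sup_{h\in\mathcal S}\Big|\frac1m\sum_k\xi_h(Z_k,Y_k)\Big|\le C\eta.
$$

By (6.1) and Lemma 6.1, there is a constant $\epsilon\in(0,1)$ such that, for every $h\in\mathcal S$, the set

$$
E_h=\Big\{z:\ \min_j\gamma_j^*(z)\ge\epsilon,\ \max_j|h_j(z)|\ge\epsilon\Big\}
$$

has $P$-probability at least $3/4$. As $h$ ranges over one of the $M$ spaces, these sets have VC dimension at most $Cd$. Indeed, each is a fixed set intersected with a union of $2K$ half-spaces in a feature space of dimension at most $d+1$. The uniform deviation bound for VC classes [22, Chapter 8] and a union bound show that, with probability at least $1-e^{-x}$, every $E_h$ contains at least half of the sample.

On $E_h$ we have $\Psi_{th}\ge ct^2$ for $0\le t\le1$. To see this, regard $\Psi$ as a function of the vector $(th_j(z))_j$. It is convex with minimum zero at the origin, so it is nondecreasing along rays. Shrink the vector to have maximum norm $t\epsilon$. On the unit cube, the Hessian restricted to vectors with first coordinate zero is bounded below by a positive constant, because $\min_j\gamma_j^*(z)\ge\epsilon$. The bound follows.

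On the two events, $\mathcal L(q^\circ+th)-\mathcal L(q^\circ)\ge ct^2-Ct\eta$ for all $h\in\mathcal S$ and $t\le1$. This is positive at $t=C_3\eta$ for a large constant $C_3$. By convexity, the difference stays positive for all larger $t$. Hence a minimizer exists, and every minimizer satisfies $D\le C\eta$. We have shown that

$$
\mathbb P\Big\{\ell(\mathcal A_m,\theta)>C\,\frac{d+\log M+x}m\Big\}\le2e^{-x}.
$$

When $\eta$ is not small, this holds trivially after increasing $C$. Integrating over $x$ completes the proof. ∎

### 6.7. Proof of Theorem 4.2

Write $\delta=\mu_1-\mu_2$, $\beta=\Sigma^{-1}\delta$ and $\Delta^2=\delta^\top\beta$. Since $\mathrm{TV}(P_1,P_2)=2\Phi(\Delta/2)-1$, we have $c\le\Delta\le C$.

We build a learner from $2m$ labeled observations. The first $m$ give the classifier $\hat G_m$, with normal vector $v$. On the other $m$, fit ordinary univariate linear discriminant analysis to $v^\top Z$, and return the fitted affine system. Return zero if $v=0$ or the fit is undefined. For odd sample sizes, ignore one observation.

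Define $\psi\in[0,\pi/2]$ by

$$
\cos\psi=\frac{|v^\top\delta|}{\Delta\,(v^\top\Sigma v)^{1/2}},
$$

with $\cos\psi=0$ if $v=0$. The projection $v^\top Z$ has Mahalanobis separation $\Delta\cos\psi$. Let $\bar R(x)$ be the Bayes error at separation $x$, and let $\varphi$ be the standard normal density. Direct differentiation gives

$$
\bar R'(x)=-w_1\,\varphi\Big(\frac x2+\frac{\log(w_1/w_2)}x\Big),
$$

which is negative for $x>0$ and at most $-c$ on $[\Delta/2,\Delta]$. Since $\hat G_m$ is a function of $v^\top Z$,

$$
\mathcal E(\hat G_m,\theta)\ge\bar R(\Delta\cos\psi)-\bar R(\Delta)\ge c\sin^2\psi. \tag{6.9}
$$

For $v\ne0$, the log-odds of class 1 given $v^\top Z$ are

$$
\log\frac{w_1}{w_2}+\beta_v^\top\Big(z-\frac{\mu_1+\mu_2}2\Big),\qquad\beta_v=\frac{v^\top\delta}{v^\top\Sigma v}\,v.
$$

The true discriminant function has the same form, with $\beta$ in place of $\beta_v$. Under $P_1$, the difference between the two functions has variance $\Delta^2\sin^2\psi$ and mean $\frac12\Delta^2\sin^2\psi$. Its squared norm is thus at most $C\sin^2\psi$.

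To bound the fitting error, use affine equivariance to give the projected classes variance one and means $\pm\frac12\Delta\cos\psi$. The two fitted coefficients are functions of the sample averages of $\mathbf 1\{Y=1\}$, $V\mathbf 1\{Y=1\}$, $V$ and $V^2$, where $V$ is the standardized projection. These variables have bounded variances. The functions are uniformly Lipschitz on a neighborhood of fixed size of the population values. By Chebyshev's inequality, the expected squared fitting error, truncated at one, is at most $C/m$.

Together with (6.9), this gives $r_{2m}(\theta)\le C\{\varepsilon_m(\theta)+1/m\}$. The case $v=0$ is included, because then $\sin\psi=1$. Apply Theorem 3.2 to this learner. The output is affine by Remark 1, so Lemma 6.4 gives the result. ∎
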